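\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tCC}{{}^t\mathcal{C}}
\newcommand{\freq}{\mathcal{F}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Constrained (Closed) Pattern Mining with Delay\\
Logarithmic in One Dimension of the Database}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Constrained Pattern Mining with Logarithmic Dependence}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Jeudy and Rioult showed that the closed itemsets satisfying a constraint can
be found by searching sets of objects instead of sets of attributes. With $m$
objects and $n\gg m$ attributes, this shrinks the search space, but each
pattern still costs a pass over the attributes.

We prove that such passes are needed for only quasi-polynomially many
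patterns. For every monotonic constraint with a test running in time $\tau$,
a randomized algorithm lists the support sets of the constrained closed
itemsets with delay $O(m(\log n+\tau))$, after a preprocessing of time
$\tau\,2^{O(\log m\log n)}$. The usual syntactic and aggregate constraints
have $\tau=O(1)$. A deterministic variant has delay $O(m(m\log n+\tau))$ and
uses quasi-polynomial memory, however large the output is. By symmetry,
frequent closed itemsets can be listed with a delay linear in the number of
items and logarithmic in the number of transactions.
\end{abstract}

\section{Introduction}

The cost of a pattern mining algorithm is the number of patterns it visits
times the work it does on each. Gene expression data make both factors large,
since they describe a small number $m$ of objects by a very large number $n$
of attributes. Transposition~\cite{carpenter,rbcb03} deals with the first
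factor. Its general form is the main theorem of Jeudy and Rioult~\cite{jr}:
the closed itemsets satisfying a constraint are the images, under the Galois
connection, of the closed object sets satisfying a transposed constraint.

The second factor remains. A closed set miner applied to the transposed
database treats the attributes as transactions, and scans them to compute
closures and to evaluate the constraint. The worst-case bounds per pattern
that we know for constrained closed mining, such as those of LCM~\cite{lcm}
and of Boley et al.~\cite{boley}, all grow at least linearly with $n$. Without
constraints, delay $O(mn)$ is obtained in~\cite{fh08,ms19}. Capelli and
Strozecki~\cite{cs21} study the average delay of that unconstrained problem,
and ask for a delay polynomial in $m$ after polynomial preprocessing. Our
preprocessing is longer than their question allows. In return we handle every
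monotonic constraint, and the running time depends only on the number of
patterns that satisfy it.

\noindent We consider four questions:
\begin{enumerate}
\item Can a transposed constraint be evaluated without scanning the
  attributes?
\item How small can the delay between two constrained closed patterns be?
\item Is it necessary to store all the patterns already found?
\item Does the same method apply to non-closed itemsets?
\end{enumerate}
We show that a sum over the attributes of a pattern can be derived from
neighboring patterns in $O(\log n)$ operations. For a constraint with a
constant-time test, this gives a randomized algorithm with delay $O(m\log n)$
after a preprocessing of time $2^{O(\log m\log n)}$ (Theorem~\ref{th:fast}).
This delay is within a factor $O(\log n)$ of the length of an object set
written as a bit vector. With delay $O(m^2\log n)$, the algorithm can be made
deterministic and its memory bounded by $2^{O(\log m\log n)}$, although there
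may be $2^m$ patterns (Theorem~\ref{th:space}). Theorem~\ref{th:all} treats
non-closed itemsets.

Our starting point is known. The ADtree of Moore and Lee~\cite{ml98} omits the
largest part of each split of the data and recovers it by subtraction. Calders
and Goethals~\cite{cg05,cg07} use the same halving, and show that the
frequency of a set of more than logarithmic size follows from the frequencies
of its subsets. In these works, one derivation can take time exponential in
the size of the set. We show that $O(\log n)$ partial sums per set can be
shared across any family closed under subsets, in the spirit of trimmed
M\"obius inversion~\cite{bhkk10}. We then confine the computation to a family
at most $m+1$ times larger than the constrained output.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:trans} answers the
first question, Sect.~\ref{sec:closed} the next two, and Sect.~\ref{sec:all}
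the last one. Section~\ref{sec:concl} concludes.

\section{Definitions}\label{sec:def}

A \textbf{database} is a relation between a set $\At$ of $n\ge2$
\textbf{attributes} and the set $\OO=\{1,\dots,m\}$ of $m\ge2$
\textbf{objects}, given as a Boolean matrix. An \textbf{itemset} is a subset
of $\At$. We write $[j]$ for $\{1,\dots,j\}$, and $X+o$ and $X-o$ for
$X\cup\{o\}$ and $X\setminus\{o\}$. Logarithms are in base~2. No statement
assumes $m\le n$, so objects and attributes can always be exchanged.

\begin{table}
\caption{The database of the examples. Sets are written as strings.}
\label{tab:db}
\centering
\begin{tabular}{|c|l|}
\hline
~object~ & ~attributes\\\hline
1 & ~$a_1a_2a_3a_4a_5$~\\
2 & ~$a_1a_2a_3a_4a_6$\\
3 & ~$a_1a_2a_5a_6$\\
4 & ~$a_1a_2a_6a_7$\\\hline
\end{tabular}
\end{table}

\subsection{Galois Connection}

For $X\subseteq\OO$, let $f(X)$ be the set of attributes shared by all the
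objects of $X$, with $f(\emptyset)=\At$. For $A\subseteq\At$, the
\textbf{support set} $g(A)$ consists of the objects having all the attributes
of $A$, and the \textbf{frequency} of $A$ is $\freq(A)=|g(A)|$. The
\textbf{closure} $\cl(X)=g(f(X))$ contains $X$ and increases with $X$. An
object set $X$ is \textbf{closed} if $\cl(X)=X$, and an itemset $A$ is closed
if $f(g(A))=A$. We use the following standard facts:
\begin{itemize}
\item $f(X\cup Y)=f(X)\cap f(Y)$ and $f(\cl(X))=f(X)$;
\item $\cl(X)=\cl(Y)$ if and only if $f(X)=f(Y)$;
\item closures are determined by counts:
\begin{equation}\label{eq:cl}
  \cl(X)=\{o\in\OO \mid |f(X+o)|=|f(X)|\}.
\end{equation}
\end{itemize}

\subsection{Constraints}

A \textbf{constraint} is a Boolean function on itemsets or on object sets. It
is \textbf{monotonic} if it is inherited by supersets, and
\textbf{anti-monotonic} if it is inherited by subsets. The \textbf{transposed
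constraint} of an itemset constraint $\CC$ is $\tCC(X)=\CC(f(X))$. It is
anti-monotonic when $\CC$ is monotonic. Theorem~1 of~\cite{jr} states that
\[
 \{A \mid A \text{ closed},\ \CC(A)\}
 =\{f(O)\mid O \text{ closed},\ \tCC(O)\}.
\]
We call the closed object sets satisfying $\tCC$ the \textbf{solutions}, and
denote their number by $N$. A solution $O$ represents the closed itemset
$f(O)$, whose frequency is $|O|$. Our algorithms output $O$ together with
aggregates of $f(O)$. They do not write out $f(O)$, which alone could take $n$
steps.

\subsection{Delay}

We use a random access machine whose word length is logarithmic in the size of
the input plus the memory used. A randomized algorithm can draw a random word
in one step. The \textbf{delay} of an algorithm is the longest time, once the
preprocessing is over, that one waits for the next output or for termination.
The following use of a queue is standard (see~\cite{cs19}).

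\begin{lemma}\label{lem:queue}
Let $\delta$ and $J$ be given positive integers, and consider a process that
produces items of $O(\delta)$ words. Call an interval of its execution
\emph{productive} if its length is at most $\delta(s+J)$, where $s$ is the
number of items produced in it.
\begin{enumerate}
\item If every initial interval is productive, the items can be listed with
  preprocessing $O(\delta J)$ and delay $O(\delta)$.
\item If every interval is productive, this can be done while storing at most
  $J+1$ items.
\end{enumerate}
\end{lemma}
\begin{proof}
Produced items enter a queue, which is emptied one item at a time once the
process has ended.

For the first claim, run the process for $\delta J$ steps, then output one
item after every $\delta$ further steps. When the $u$-th output is due, the
process has ended or has run for $\delta(u+J)$ steps. In the latter case it
has produced at least $u$ items.

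For the second claim, call the queue full when it holds $J+1$ items. Run the
process until the queue is full, which takes at most $\delta(2J+1)$ steps.
Then repeatedly output one item and run $\delta$ steps, pausing early if the
queue becomes full. Suppose the queue is found empty before the process ends.
If $s$ items were produced since it was last full, then $s+J+1$ items were
output, each followed by $\delta$ complete steps. This interval is not
productive, a contradiction. \qed
\end{proof}

\section{Constraint Transposition}\label{sec:trans}

\subsection{Tests for Classical Constraints}

Jeudy and Rioult observe that the transpose of a SUM constraint is a weighted
frequency. We use such weights as a common format for all constraints. For
$w:\At\to\ZZ^d$ and $A\subseteq\At$, put $w(A)=\sum_{a\in A}w(a)$. Each
coordinate of a weight is assumed to fit in $O(1)$ words.

\begin{definition}[Test]
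A test for $\CC$, of dimension $d\ge0$ and time $\tau\ge1$, consists of
weights $w:\At\to\ZZ^d$ and of a procedure that returns $\tCC(X)$ in time
$\tau$, given the vector $w(f(X))$ and a pointer to a list of the objects
of~$X$.
\end{definition}

Any procedure evaluating $\tCC$ is a test of dimension $0$, so the definition
excludes no constraint. The weights serve to make $\tau$ small.
Table~\ref{tab:tests} gives tests for the monotonic constraints considered
in~\cite{jr}; strict inequalities are handled in the same way. Its last line
uses the \textbf{incidence weights}
\[
  \iota(a)=\bigl(1,\ \mathbf 1[a\in f(1)],\dots,\mathbf 1[a\in f(m)]\bigr)
  \in\ZZ^{m+1}.
\]
The coordinates of $\iota(f(X))$ are $|f(X)|$ and the numbers $|f(X+o)|$.
By~\eqref{eq:cl}, they give $\cl(X)$ in time $O(m)$. Every other line has
$d=1$ and $\tau=O(1)$. For a conjunction or a disjunction we concatenate the
weights.

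\begin{table}
\caption{Tests for classical monotonic constraints. Here $E$ is a fixed
itemset, $v(a)$ is an integer value attached to $a$, and $z=w(f(X))$.}
\label{tab:tests}
\centering
\begin{tabular}{lll}
Constraint $\CC(A)$ & Weight $w(a)$ & Test\\\hline
$E\subseteq A$ & $\mathbf 1[a\in E]$ & $z=|E|$\\
$A\cap E\ne\emptyset$ & $\mathbf 1[a\in E]$ & $z>0$\\
$|A\cap E|\ge\alpha$ & $\mathbf 1[a\in E]$ & $z\ge\alpha$\\
$A\not\subseteq E$ & $\mathbf 1[a\notin E]$ & $z>0$\\
$\mathrm{SUM}(A)\ge\alpha$, with $v\ge0$\quad\null & $v(a)$ & $z\ge\alpha$\\
$\mathrm{MAX}(A)\ge\alpha$ & $\mathbf 1[v(a)\ge\alpha]$\quad\null & $z>0$\\
$\mathrm{MIN}(A)\le\alpha$ & $\mathbf 1[v(a)\le\alpha]$ & $z>0$\\
$\freq(A)\le\alpha$ & $\iota(a)$ & $|\cl(X)|\le\alpha$\\\hline
\end{tabular}
\end{table}

\subsection{Derivation of the Weights}

It remains to compute $w(f(X))$ quickly. For the rest of the paper, fix an
integer $r$ with $1\le r\le\lfloor\log n\rfloor+1$, and put
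\[
  \ell=r+n/2^r,\qquad R=(m+1)^r,\qquad M=nR .
\]
The main case is the largest value of $r$, for which
\[
  \ell=O(\log n)\qquad\text{and}\qquad M=2^{O(\log m\log n)}.
\]

In this subsection we also fix an object set $S$ and weights
$w:\At\to\ZZ^e$, with $e\ge1$. For an object set $X=\{x_1<\dots<x_t\}$, let
$X_i=\{x_1,\dots,x_i\}$.

\begin{definition}[Cell and sign]
The cell of the empty set is $K(\emptyset)=f(S)$. For $t\ge1$, consider the
two sets
\[
  K(X_{t-1})\cap f(x_t)\qquad\text{and}\qquad K(X_{t-1})\setminus f(x_t).
\]
If $t\le r$ and the second has strictly fewer elements, then $X$ is
\emph{negative} and $K(X)$ is the second set. Otherwise $X$ is
\emph{positive} and $K(X)$ is the first.
\end{definition}

Let $k=\min(t,r)$. Each of the first $k$ steps keeps at most half of the cell,
so $|K(X)|\le n/2^k$. We interpolate between $f(S\cup X)$ and this small set
by defining
\[
  H_i(X)=w\bigl(K(X_i)\cap f(X\setminus X_i)\bigr),\qquad 0\le i\le k .
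\]

\begin{proposition}\label{prop:rec}
We have $H_0(X)=w(f(S\cup X))$ and $H_k(X)=w(K(X))$. For $1\le i\le k$,
\[
 H_{i-1}(X)=
 \begin{cases}
   H_i(X) & \text{if $X_i$ is positive,}\\
   H_{i-1}(X-x_i)-H_i(X) & \text{if $X_i$ is negative.}
 \end{cases}
\]
\end{proposition}
\begin{proof}
The first identity follows from $K(\emptyset)=f(S)$. The second holds because
the prefixes of $X$ longer than $k$, if there are any, are positive.

Let $D=K(X_{i-1})\cap f(X\setminus X_i)$. The first $i-1$ elements of $X-x_i$
form $X_{i-1}$ and its other elements form $X\setminus X_i$. Hence
$w(D)=H_{i-1}(X-x_i)$. Also $w(D\cap f(x_i))=H_{i-1}(X)$. Finally, $H_i(X)$
equals $w(D\cap f(x_i))$ if $X_i$ is positive, and $w(D\setminus f(x_i))$ if
it is negative. \qed
\end{proof}

Deleting $x_i$ may change the signs of all longer prefixes. The recurrence
does not use those signs, and this is why $r+1$ vectors per set are enough.

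\begin{example}
In Table~\ref{tab:db}, take $S=\emptyset$, $r=3$ and $w=1$. The set $1$ is
negative with cell $a_6a_7$, the set $12$ is positive with cell $a_6$, and
$123$ is negative with an empty cell. For $X=1234$ we obtain $H_3(X)=0$, then
$H_2(X)=H_2(124)-0=1$ and $H_1(X)=1$. Finally $H_0(X)=H_0(234)-1=2$, in
agreement with $f(X)=a_1a_2$.
\end{example}

The \textbf{ends} of a nonempty set $X$ are $x_1,\dots,x_k$ and $x_t$. The
\textbf{record} of $X$ consists of its size, its ends, the signs of
$X_1,\dots,X_k$, the list $K(X)$, and the vectors $H_0(X),\dots,H_k(X)$. The
record of $\emptyset$ is computed directly in time $O((m+e)n)$.

\begin{proposition}\label{prop:record}
Given the ends of a nonempty set $X$, and the record of $X-x$ for each end
$x$, the record of $X$ can be computed in time $O(e\ell)$ if $|X|>r$, and in
time $O(en)$ otherwise.
\end{proposition}
\begin{proof}
The record of $X-x_t$ provides the required signs of the proper prefixes, and
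the cell $K(X_{t-1})$. Scanning this cell gives the sign of $X$, the cell
$K(X)$ and the vector $H_k(X)$. The scanned cell has at most $n$ elements, and
at most $n/2^r$ if $t>r$. Proposition~\ref{prop:rec} then gives
$H_{k-1}(X),\dots,H_0(X)$ in time $O(er)$. \qed
\end{proof}

For the largest value of $r$, the scanned cell is empty whenever $|X|>r$. The
database is then not read at all.

\section{Closed Itemsets Mining}\label{sec:closed}

Proposition~\ref{prop:record} needs the records of some subsets of $X$, and
the solutions may have exponentially many more subsets than there are
solutions. We therefore represent each solution by one generator. Levelwise
search over generators goes back to~\cite{pasquier}, and the choice of a
representative generator by a total order appears in~\cite{dong05}.

\subsection{Canonical Generators}

A \textbf{region} is a pair $(j,S)$ with $0\le j\le m$ and $S\subseteq[j]$.
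Its solutions are the solutions $O$ such that $O\cap[j]=S$. In particular, the
region $(0,\emptyset)$ contains all the solutions. Fix a monotonic constraint
$\CC$ and a region $(j,S)$. Records are taken with respect to this set $S$.

Order the subsets of $\OO\setminus[j]$ by size, and then lexicographically.
This is the order of increasing
\[
  \omega(X)=\sum_{x\in X}(2^m-2^{m-x}),
\]
a sum of positive terms. A set $X\subseteq\OO\setminus[j]$ is
\textbf{admissible} if $\cl(S\cup X)$ is a solution of the region. It is
\textbf{canonical} if, in addition, no earlier set $Y$ has
$f(S\cup Y)=f(S\cup X)$.

\begin{proposition}\label{prop:canon}
The map $B\mapsto\cl(S\cup B)$ is a bijection from the canonical sets to the
solutions of the region. Every subset of a canonical set is canonical.
\end{proposition}
\begin{proof}
A solution $O$ of the region equals $\cl(S\cup X)$ for $X=O\setminus[j]$.
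Among the sets $X$ with this property, exactly the first is canonical. This
proves the first claim.

Let $B$ be canonical and $B'\subseteq B$. Then $\tCC(S\cup B')$ holds by
anti-monotonicity, and
$S\subseteq\cl(S\cup B')\cap[j]\subseteq\cl(S\cup B)\cap[j]=S$. So $B'$ is
admissible. Suppose that $f(S\cup Y)=f(S\cup B')$ and
$\omega(Y)<\omega(B')$. Then $Z=(B\setminus B')\cup Y$ satisfies
$f(S\cup Z)=f(S\cup B)$ and
$\omega(Z)\le\omega(B)-\omega(B')+\omega(Y)<\omega(B)$. This contradicts the
choice of~$B$. \qed
\end{proof}

The following procedure, \textsc{Search}, takes a region and a budget
$Q\ge1$. It stops as soon as it has accepted $Q$ sets.

\begin{tabbing}
0\quad\=\quad\=\quad\=\kill
1\>if $\emptyset$ is admissible, accept it; otherwise stop\\
2\>for $t=0,1,\dots$, as long as some set of size $t$ has been accepted\\
3\>\>list in order the \emph{candidates} $B+o$, where $B$ is accepted,\\
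 \>\>\>$|B|=t$ and $o>\max(B\cup\{j\})$\\
4\>\>discard the candidates that are not admissible; then discard each $X$\\
 \>\>\>with the same $f(S\cup X)$ as an accepted set or an earlier candidate\\
5\>\>accept the remaining candidates, in order
\end{tabbing}

\noindent When a set $B$ is accepted, we create a \textbf{node} for it, which
holds:
\begin{itemize}
\item the record of $B$, and the record of $B+o$ for \emph{every}
  $o\in\OO\setminus([j]\cup B)$;
\item a pointer to the node of $B-x$ for each end $x$ of $B$;
\item an array of child pointers, whose entry $o$ is filled when $B+o$ is
  accepted with largest element $o$.
\end{itemize}

\begin{proposition}\label{prop:search}
\textsc{Search} accepts the first $Q$ canonical sets in order, or all of them
if there are fewer. If it accepts $q$ sets, it lists at most $mq$ candidates,
and their records are available in line~4. Apart from the decisions in
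lines~1 and~4, it takes time
\[
  O\bigl(me\ell q+en\min(R,mQ)\bigr).
\]
\end{proposition}
\begin{proof}
We use induction along the order. A nonempty canonical set is a candidate,
because deleting its largest element leaves a canonical set. It survives
line~4 by definition. An admissible candidate that is not canonical is
discarded, because the canonical set with the same closure comes before it.

The candidates are obtained in order by running through the sets $B$ in order
and through $o$ increasingly. The record of the candidate $B+o$ is in the node
of $B$.

Consider the creation of the node of a nonempty set $B$, with largest element
$b$. By Proposition~\ref{prop:canon}, all proper subsets of $B$ already have
nodes. The node of $B-b$ is the one from which $B$ was listed. Any other end
$x$ of $B$ is an end of $B-b$, and $B-x$ is the child of $B-b-x$ with
index~$b$. So each pointer is found in constant time.

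Now let $X=B+o$, and let $x$ be an end of $X$. If $x=o$, then $X-x=B$.
Otherwise $x$ is an end of $B$, and the record of $X-x=(B-x)+o$ is in the node
of $B-x$. Thus the inputs of Proposition~\ref{prop:record} are located in time
$O(r)$.

We compute at most $mq$ such records. Those of size at most $r$ come from
pairs $(B,o)$ with $|B|<r$, and there are at most $m(m+1)^{r-1}\le R$ of these
pairs. The time bound follows. It also covers the record of $\emptyset$, since
$\min(R,mQ)\ge m$. \qed
\end{proof}

\subsection{Mining with Near-Linear Delay}

Line~4 compares itemsets that are never written down. In our first algorithm
we compare random fingerprints, as in~\cite{kr87}. An additive fingerprint is
just one more weight.

\begin{theorem}\label{th:fast}
Let $\CC$ be a monotonic constraint having a test with weights $w$, dimension
$d$ and time $\tau$. Put $\delta_1=m((d+1)\ell+\tau)$. There is a randomized
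algorithm for which the following holds with probability at least $1-1/(mn)$.
It outputs exactly the pairs $(O,w(f(O)))$ where $O$ is a solution, each once.
For every $s\ge1$, it has output $s$ pairs or has terminated within time
\begin{equation}\label{eq:time}
  O\bigl(\delta_1s+(d+1)\,mn\min(s,M)\bigr).
\end{equation}
The pairs can also be listed with delay $O(\delta_1)$ after a preprocessing of
time $O(\delta_1nM)$.

In particular, if $d$ and $\tau$ are bounded, the delay is $O(m\log n)$ after
a preprocessing of time $2^{O(\log m\log n)}$.
\end{theorem}
\begin{proof}
Run \textsc{Search} on $(0,\emptyset)$ with budgets $Q=1,2,4,\dots$, until a
run accepts fewer than $Q$ sets. Each run outputs only the solutions whose
rank was not reached by the previous run.

For the run with budget $Q$, let $b$ be the least integer with
$2^b\ge2mnQ(mQ+1)^2$. Draw independent uniform integers $\rho(a)\in[0,2^b)$,
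and use the weights $(w,1,\rho)$, so that $e=d+2$. The first $d$ coordinates
of $H_0(X)$ let us test the admissibility of $X$ in time $\tau$. The next one
is $|f(X)|$. By~\eqref{eq:cl}, the node of an accepted set $B$ therefore gives
$\cl(B)$ in time $O(m)$. The last coordinate is the \emph{key} $\rho(f(X))$,
and line~4 compares keys in place of itemsets.

Consider the run that would be made with exact comparisons. It does not depend
on $\rho$, and it involves at most $mQ+1$ sets in line~4. Two different
itemsets have the same key with probability at most $2^{-b}$: fix all values
of $\rho$ except one in their symmetric difference. Hence the actual run
differs from the exact one with probability at most $1/(2mnQ)$. The sum of
these probabilities over all budgets is at most $1/(mn)$. Assume from now on
that all runs are exact. The output is then correct by
Propositions~\ref{prop:canon} and~\ref{prop:search}.

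To execute line~4, list the accepted sets followed by the admissible
candidates, and sort this list stably by key. A candidate is kept if it is the
first with its key. The keys are polynomially bounded in $m+n+Q$, so radix
sort in this base needs $O(1)$ passes. There are at most $\min(m,Q)+1$ levels
and at most $mQ$ candidates. All the sorts of one run thus take time
$O(mQ+mn)$, and the whole run takes time
\[
  O\bigl(\delta_1Q+(d+1)\,n\min(R,mQ)\bigr).
\]
If $Q>M=nR$, the first term dominates the second. If $Q\le M$, we bound the
second by $(d+1)mnQ$. Summing up to the first budget $Q\ge s$
gives~\eqref{eq:time}.

Apply~\eqref{eq:time} to $s+1$ and use $(d+1)m\le\delta_1$. An initial
interval containing $s$ outputs then has length $O(\delta_1(s+nM))$. The first
part of Lemma~\ref{lem:queue} gives the delay. The last assertion is the case
of the largest $r$. \qed
\end{proof}

By~\eqref{eq:time}, the price $mn$ of a database scan is paid for at most $M$
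patterns, and the quasi-polynomial term appears only when the output is itself
that large. Smaller values of $r$ give a trade-off. For a constant $c>0$, take
$r=\lceil c\log n/\log(m+1)\rceil$, or the largest allowed value if that is
smaller. For bounded $d$ and $\tau$, the preprocessing is then polynomial and
the delay is $O\bigl(m\log n+m\,n^{1-c/\log(m+1)}\bigr)$.

\begin{example}
Take $\CC(A)=(|A|\ge3)$ in Table~\ref{tab:db}. The canonical sets are
$\emptyset$, $1$, $2$, $3$, $4$, $12$, $13$ and $23$. The candidate $14$ fails
the test. The candidates $24$, $34$ and $234$ pass it, but have the same key
as $23$, since $f$ maps all four sets to $a_1a_2a_6$. The node of $23$ outputs
the solution $234$.
\end{example}

\subsection{Mining with Bounded Memory}

The previous algorithm stores a node for every solution. To bound the memory,
we cut the solutions into regions and search each region separately. The sizes
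of the regions are unknown, so some searches will exhaust their budget. We use
the solutions found by such a search to choose the cut.

\begin{theorem}\label{th:space}
Under the hypotheses of Theorem~\ref{th:fast}, put
$\delta_2=m((m+d)\ell+\tau)$. A deterministic algorithm lists the same pairs
with delay $O(\delta_2)$, using preprocessing time and memory
$O(m\delta_2M)$.

In particular, if $d$ and $\tau$ are $O(m)$, the delay is $O(m^2\log n)$, and
the preprocessing time and the memory are $2^{O(\log m\log n)}$.
\end{theorem}
\begin{proof}
Use the weights $(w,\iota)$, so that $e=d+m+1$. The record of a candidate $X$
now gives $\cl(S\cup X)$ in time $O(m)$. We can thus decide admissibility, and
detect repeated closures with a binary trie, in time $O(m+\tau)$ per
candidate. By Proposition~\ref{prop:search}, \textsc{Search} with budget $M$
on a region with $s$ solutions takes time
\begin{equation}\label{eq:call}
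  O(\delta_2\min(s,M)+P),\qquad\text{where } P=(m+d)M+\tau .
\end{equation}
Note that $(m+1)P=O(\delta_2M)$.

\smallskip\noindent\emph{The algorithm.}
To \emph{visit} a region, run \textsc{Search} on it with budget $M$. If fewer
than $M$ solutions are found, output them. Otherwise the call
\emph{overflows}, and we hold a set $W$ of $M$ solutions, which we do not
output. Starting with the region as the only piece, repeatedly replace the
piece $(i,T)$ containing more than $M/2$ members of $W$ by $(i+1,T)$ and
$(i+1,T\cup\{i+1\})$. At most one piece qualifies at any time. A piece with
$i=m$ has at most one solution, so it never qualifies. In time $O(mM)$ we
obtain at most $m+1$ pieces. They partition the solutions of the region, and
each contains at most $M/2$ members of $W$. Free the memory of the search and
visit the pieces in turn.

Visiting $(0,\emptyset)$ outputs every solution once. The first coordinate of
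the region increases at each recursive call, so at most $m+1$ calls are active
at a time.

\smallskip\noindent\emph{The cost of a visit.}
Consider a complete visit, recursive calls included, of a region with $s$
solutions. If $s<M$, there is no overflow. We show by induction that for
$s\ge M$ there are at most $2s/M-1$ overflows. Call a piece large if it has at
least $M$ solutions.
\begin{itemize}
\item If no piece is large, there is one overflow, and $1\le2s/M-1$.
\item If exactly one piece is large, it misses at least $M/2$ members of $W$.
  The number of overflows is at most $1+2(s-M/2)/M-1=2s/M-1$.
\item If at least two pieces are large, it is at most $1+2s/M-2$.
\end{itemize}
The visit therefore makes at most $1+2(m+1)s/M$ calls. Those that do not
overflow find $s$ solutions in total. By~\eqref{eq:call}, the visit takes time
$O(\delta_2s+P)$.

\smallskip\noindent\emph{The delay.}
Take any interval of the execution, and let $s$ be the number of solutions
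output in it. At most $2(m+1)$ calls are active at one of its two endpoints.
Each does $O(\delta_2M)$ work outside its recursive calls. The rest of the
interval consists of complete visits of pieces of these calls. There are at
most $2(m+1)^2$ such visits, and together they output at most $s$ solutions.
The length of the interval is thus
\[
  O(m\delta_2M+\delta_2s+m^2P)=O(\delta_2(s+mM)).
\]
The second part of Lemma~\ref{lem:queue} applies with $J=mM$. The memory holds
the input, one search, $O(m^2)$ pending regions and $mM+1$ queued pairs, which
is within the stated bound. \qed
\end{proof}

The particular case in Theorem~\ref{th:space} covers every line of
Table~\ref{tab:tests}, including maximum frequency. Minimum frequency is
obtained by reading the two theorems in the other direction.

\begin{corollary}\label{cor:freq}
For any threshold $\gamma$, the closed itemsets of frequency at least $\gamma$
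can be listed with their frequencies, after a preprocessing of time
$2^{O(\log m\log n)}$,
\begin{itemize}
\item with delay $O(n\log m)$ and error probability at most $1/(mn)$, or
\item deterministically, with delay $O(n^2\log m)$ and memory
  $2^{O(\log m\log n)}$.
\end{itemize}
\end{corollary}
\begin{proof}
Exchange objects and attributes. The constraint $|O|\ge\gamma$ is monotonic,
and has a constant-time test with the weight $1$. Its solutions are the closed
itemsets $A$ with $|g(A)|\ge\gamma$, and the weight output with $A$ is
$\freq(A)$. \qed
\end{proof}

\subsection{Limits}

We first show that the factor $m$ in the delay is not due to the way the
solutions are written.

\begin{proposition}\label{prop:lower}
For all large $m$, there are a database with $n=m$ and a monotonic constraint
with $N=2^{\Theta(\log^3m)}$ solutions with the following property. Suppose an
algorithm knows the constraint only through a test of dimension $0$, and is
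correct with probability at least $2/3$ for every monotonic constraint. Then
it makes $\Omega(Nm/\log^2m)$ tests in expectation on this input.
\end{proposition}
\begin{proof}
Let $\At=[m]$, and give each object $o$ all the attributes except $o$. Then
$f(X)=[m]\setminus X$ and every object set is closed. Let
$k=\lceil\log^2m\rceil$ and $\CC(A)=(|A|>m-k)$. The solutions are the sets of
size less than $k$, so $\binom m{k-1}\le N\le2\binom m{k-1}$ for large $m$.

For a set $Z$ of size $k$, the constraint $\CC(A)\vee(A=f(Z))$ is monotonic
and has one more solution. Its test differs from that of $\CC$ only on $Z$.
When run on $\CC$, the algorithm must therefore test $Z$ with probability at
least $1/3$. The expected number of tests is at least
$\frac13\binom mk\ge N(m-k+1)/(6k)$. \qed
\end{proof}

Here $N$ is much larger than $2^{O(\log m\log n)}$. So, with the preprocessing
we allow, the delay of Theorem~\ref{th:fast} is optimal on these databases up
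to a polylogarithmic factor.

We next relate the preprocessing to the orthogonal vectors problem
(see~\cite{w05}). Its input consists of two families $U$ and $V$ of $q$
subsets of a ground set, and it asks whether some $u\in U$ and $v\in V$ are
disjoint. The next statement is a reduction only, and not an unconditional
lower bound.

\begin{proposition}\label{prop:ov}
Let $c\ge1$ and $0<\varepsilon\le1$. Suppose that, for $d=1$, the pairs of
Theorem~\ref{th:fast} can always be listed in total time
$O((mn)^c+Nm^cn^{1-\varepsilon})$, counting a test as one step. Then there is
$\eta>0$ such that, for every constant $\kappa$, orthogonal vectors on a
ground set of size at most $\kappa\log q$ can be solved in time
$O(q^{2-\eta}\log q)$. The same holds for randomized algorithms with bounded
error.
\end{proposition}
\begin{proof}
Put $\eta=\varepsilon/(2c(c+2))$. Cut the ground set into $b=O(1)$ blocks of
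size at most $\eta\log q$. The objects are the pairs $(i,z)$ where $z$ is a
subset of block $i$, so $m=O(q^\eta)$. For $u\in U$, let $X_u$ consist of the
$b$ objects given by the traces of $u$ on the blocks. Store all subsets of all
the $X_u$ in a trie, in time $O(mq)$.

Split $V$ into $\lceil q/p\rceil$ groups of at most
$p=\lceil q^{1/(2c)}\rceil$ sets, and build one database per group. Each $v$
of the group is an attribute of weight $1$, held by $(i,z)$ if and only if
$v\cap z=\emptyset$. For each object, add an attribute of weight $0$ held by
all the other objects. Then $n=O(p)$ and every object set is closed.

The constraint ``$g(A)\subseteq X_u$ for some $u\in U$'' is monotonic. It has
at most $2^bq$ solutions, and the trie tests it in time $O(m)$. The solutions
of size $b$ are the sets $X_u$, and $w(f(X_u))$ is the number of sets of the
group that are disjoint from $u$. Since $p^c=O(\sqrt q)$, one group takes time
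$O(qm^{c+1}p^{1-\varepsilon})$. The total is
$O(q^2m^{c+1}p^{-\varepsilon})=O(q^{2-\eta})$. For a randomized algorithm,
take the majority of $O(\log q)$ runs on each group. \qed
\end{proof}

\section{Itemsets Mining}\label{sec:all}

Jeudy and Rioult also ask for all the itemsets satisfying a constraint, with
their frequencies. They mine closed sets under a relaxed constraint, generate
their subsets and filter the result, which may involve many more sets than are
finally kept. For an anti-monotonic constraint, records give the frequencies
directly.

\begin{theorem}\label{th:all}
Let $\CC$ be an anti-monotonic itemset constraint that can be evaluated in
time $\tau\ge1$ from $A$ and $\freq(A)$. A deterministic algorithm lists all
the pairs $(A,\freq(A))$ such that $\CC(A)$ holds, with delay
$O(n(\log m+\tau))$. Its preprocessing time and its memory are
$\tau\,2^{O(\log m\log n)}$.
\end{theorem}
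\begin{proof}
After exchanging objects and attributes, we have to list a family
$\mathcal D$ of object sets that is closed under subsets, each member $O$
with $|f(O)|$. Take the largest $r$ and the single weight $1$. The solutions
of a region $(j,S)$ are now the sets $O\in\mathcal D$ with $O\cap[j]=S$, and
$X$ is admissible if $S\cup X\in\mathcal D$.

Omit the second half of line~4 in \textsc{Search}. It then accepts the
admissible sets in order. They form a family closed under subsets, which is
all that the construction of the nodes requires. Hence~\eqref{eq:call} holds
with $\delta=m(\log n+\tau)$ in place of $\delta_2$ and with $P=M+\tau$. We
still have $(m+1)P=O(\delta M)$, so the rest of the proof of
Theorem~\ref{th:space} applies unchanged. Exchanging $m$ and $n$ again gives
the statement. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

Transposition removes the attributes from the search space. We have shown that
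for every monotonic constraint, after quasi-polynomial preprocessing, they
also leave only a logarithmic factor in the cost of each pattern, apart from
the tests of the constraint. The same holds for the transactions in frequent
itemset mining and in frequent closed itemset mining.

These are worst-case bounds, and the gain appears on large outputs. We have
not evaluated the algorithms experimentally. We do not know whether the delay
of Theorem~\ref{th:fast} can be reached deterministically, or with the memory
of Theorem~\ref{th:space}. Proposition~\ref{prop:ov} relies on a constraint
given by a large table, so it also leaves open whether polynomial
preprocessing is enough for the frequency constraint.

\end{document}
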